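# Sharp-Order Recovery Conditions for Nonconvex IRLS and a Safeguarded Weighted ℓ_r − ℓ_1 Algorithm

Claude

*Autonomous unpublished manuscript*

Zhou and Yu proved recovery bounds for global solutions of weighted $\ell_r-\ell_1$ minimization and left the convergence of their algorithm open. We show that for $0<r<1$ these guarantees do not pass to the algorithm, and we find the order of the condition it needs for noiseless $s$-sparse signals in $\mathbb R^N$ and a small regularization parameter. The restricted isometry property of order $Cs(N/s)^{(2-2r)/(4-3r)}$ ensures recovery from the minimum-norm starting point when the initial smoothing is large enough. Below a constant multiple of this order, there are matrices with arbitrarily small isometry constant on which the algorithm fails. Matching bounds also hold for the $q$-ratio constrained minimal singular values, $1<q<\infty$. At weight zero, both results concern standard iteratively reweighted least squares. At positive weight, the recovery result uses a descent safeguard, while the counterexample applies with or without it.

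Keywords: compressive sensing, nonconvex sparse recovery, iteratively reweighted least squares, $q$-ratio constrained minimal singular values, lower bounds

## 1. INTRODUCTION

Compressive sensing seeks an $s$-sparse signal $x\in\mathbb R^N$ from measurements $y=Ax\in\mathbb R^m$ with $m<N$. For this task, Zhou and Yu [1] introduced weighted $\ell_r-\ell_1$ minimization, whose noiseless form is

$$\min_z\ \|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad Az=y. \tag{1}$$

We take $0<r<1$ and $0\le\alpha\le1$ throughout. For $\alpha<1$, Theorem 2 of [1] shows that $x$ is the only solution of (1) when the $q$-ratio constrained minimal singular value (CMSV) $\rho_{q,k}(A)$ is positive at the level

$$k=\Big(\frac2{1-\alpha}\Big)^{\frac q{r(q-1)}}s^{\frac{q-r}{r(q-1)}}. \tag{2}$$

This level does not depend on $N$. Later conditions based on the restricted isometry property (RIP) [2] and on coherence [3] also concern global minimizers.

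For computation, [1] combines the difference of convex functions algorithm (DCA) with iteratively reweighted least squares (IRLS) and gradually reduces a smoothing parameter. At $\alpha=0$ this is IRLS with the continuation rule of Chartrand and Yin [4].

For $r=1$, IRLS converges globally under null space conditions [5, 6]. Aravkin, Burke and He [7] gave failing examples for one smoothing rule in that convex case, and repaired the rule. For $r<1$, the recovery results in [5, 8, 9] require an iterate close to the signal or depend on the limit of the smoothing parameter. The closest global result known to us is the analysis of a different algorithm, smoothed $\ell_0$, by Mohimani et al. [10]. We borrow from it the general plan of controlling the error through successive smoothing levels. We know of no earlier matching upper and lower recovery conditions for nonconvex IRLS.

Here we ask how small the level $k$ can be if the algorithm itself is to recover $x$. Put

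$$\chi=\frac{1-r/q}{1-r}>1,\qquad \beta=\chi+2-\frac2q. \tag{3}$$

For $1<q<\infty$, noiseless data, small regularization and adequate initial smoothing, the answer is

$$k\asymp s\,(N/s)^{1/\beta}.$$

Theorem 1 proves sufficiency, with a safeguard when $\alpha>0$. Theorem 2 proves necessity, with or without the safeguard. The case $q=2$ gives the same answer for the order of the RIP. For example, at $r=1/2$ the algorithm needs order $s^{3/5}N^{2/5}$, whereas order $O(s)$ suffices for $\ell_1$-minimization.

Section 2 describes the algorithm. Section 3 proves the recovery result, and Section 4 constructs the matching counterexample. Section 5 lists what remains open.

## 2. ALGORITHM

We write $\mu=\sqrt\varepsilon$, where $\varepsilon$ is the smoothing parameter of [1], and set

$$w_\mu(t)=(t^2+\mu^2)^{r/2-1},\qquad \psi_\mu(t)=\tfrac2r\big[(t^2+\mu^2)^{r/2}-\mu^r\big]=\int_0^{t^2}(u+\mu^2)^{r/2-1}du.$$

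For a regularization parameter $\lambda>0$, let $F(z)=\|Az-y\|_2^2/(2\lambda)$. We also allow $\lambda=0$, the constrained version, in which $F$ is $0$ on $\{Az=y\}$ and $+\infty$ elsewhere. Define

$$E_\mu(z)=F(z)+\sum_i\psi_\mu(z_i),\qquad Q_{z,\mu}(v)=F(v)+\sum_iw_\mu(z_i)v_i^2.$$

The algorithm starts with $\mu_0=1$ and a least squares solution $x^0$, which we take to have minimum norm. Its outer step is

$$x^{n+1}=\arg\min_v\ Q_{x^n,\mu_n}(v)-\langle\xi^n,v\rangle,\qquad \xi^n=\alpha\|x^n\|_1^{r-1}\sigma^n. \tag{4}$$

The inner DCA loop produces $\sigma^n\in\{0,\pm1\}^N$. It starts with $\sigma=0$ and repeatedly replaces $\sigma$ by the sign vector of the minimizer in (4). Our results hold for any number of inner steps. The smoothing rule is

$$\mu_{n+1}=\begin{cases}\mu_n/\sqrt{10},&\|x^{n+1}-x^n\|_2<\mu_n/100,\\ \mu_n,&\text{otherwise.}\end{cases} \tag{5}$$

The run in [1] is cut off once $\mu_n^2<10^{-8}$. We let it continue. A *stage* consists of the steps performed with one value of $\mu$.

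**Lemma 1.** *For all real $t,t'$:*

(a) $\frac12\min\{\mu^{r-2}t^2,|t|^r\}\le w_\mu(t)t^2\le\psi_\mu(t)\le\min\{\frac2rw_\mu(t)t^2,\ \mu^{r-2}t^2\}$.

(b) $\psi_\mu(t')-\psi_\mu(t)\le w_\mu(t)(t'^2-t^2)$ *and* $|\psi_\mu(t')-\psi_\mu(t)|\le\frac2r|t'-t|^r$.

(c) $\psi_\mu$ *is non-increasing in $\mu$, and $\psi_{\mu'}\le10\psi_\mu$ for $\mu'\ge\mu/\sqrt{10}$.*

(d) $w_\mu(t')\le2w_\mu(t)$ *if $|t'-t|\le\mu/100$.*

*Proof.* The integral formula gives (c). It also gives (a), together with $t^2+\mu^2\le2\max\{t^2,\mu^2\}$ and $w_\mu(t)\mu^2\le\mu^r$. The first part of (b) is concavity in $t^2$. The remaining claims hold because $\sqrt{t^2+\mu^2}$ is 1-Lipschitz in $t$. ∎

Fix $z$ and $\mu$ with $F(z)<\infty$, and abbreviate $Q=Q_{z,\mu}$ and $w_i=w_\mu(z_i)$. Let $\tilde z$ minimize $Q$, and put $V=Q(\tilde z)$. For $F(v)<\infty$, Lemma 1 yields

$$\tfrac r2E_\mu(z)\le Q(z)\le E_\mu(z),\qquad E_\mu(v)-E_\mu(z)\le Q(v)-Q(z). \tag{6}$$

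Let $\|d\|_Q^2=\|Ad\|_2^2/(2\lambda)+\sum_iw_id_i^2$, omitting the first term when $\lambda=0$. The optimality of $\tilde z$ gives

$$Q(v)=V+\|v-\tilde z\|_Q^2,\qquad V=\sum_iw_i\tilde z_ip_i\quad\text{whenever }Ap=y. \tag{7}$$

For the second identity, differentiate $Q$ at $\tilde z$ in the direction $\tilde z-p$.

When $\alpha=0$, each step lowers $E_\mu$ by at least $\sum_iw_i(x_i^{n+1}-x_i^n)^2$. The iterates of a stage are thus bounded, their weights are bounded below, and the stage ends after finitely many steps.

When $\alpha>0$, fixed points of (4) with $\sigma=\operatorname{sign}(z)$ are critical points of

$$\Phi_{\mu,\alpha}(z)=E_\mu(z)-\tfrac\alpha r\|z\|_1^r,$$

but the descent argument no longer applies. For the recovery result we therefore use the following rule.

**Safeguard.** If a stage exceeds a preset number of steps, or produces an iterate at which $\Phi_{\mu,\alpha}$ is larger than at the start of the stage, discard that stage and run it again with weight zero.

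For $\alpha=0$ the safeguard changes nothing.

## 3. RECOVERY ANALYSIS

The letter $C$ denotes constants that depend only on $q$ and $r$, unless stated otherwise.

### 3.1. q-Ratio CMSV

**Definition 1.** ([11]) *For $1<q\le\infty$ and $1\le k\le N$,*

$$\rho_{q,k}(A)=\min\big\{\|Az\|_2/\|z\|_q:\ z\ne0,\ \|z\|_1\le k^{1-1/q}\|z\|_q\big\}.$$

**Theorem 1.** *For $0<r<1$ and $1<q\le\infty$ there is $c=c(q,r)>0$ with the following property. Suppose that*

$$\rho_{q,k}(A)>0,\qquad N\le c\,s\,(k/s)^\beta. \tag{8}$$

*Let $x\ne0$ be $s$-sparse, let $y=Ax$, and assume $\|x^0-x\|_2\le\sqrt s$. Run the safeguarded algorithm with any $\alpha\in[0,1]$. If $\lambda=0$, then*

$$\|x^n-x\|_q\le s^{1/q}(k/s)^\chi\mu_n \tag{9}$$

*for all $n$, and $x^n\to x$. For each $\mu_{\min}>0$ and all sufficiently small $\lambda>0$ (depending on $A,x,q,r,\mu_{\min}$), the bound (9) holds as long as $\mu_n\ge\mu_{\min}$.*

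*Proof.* Let $S$ contain the support of $x$, with $|S|=s$. Set

$$K=k/s,\qquad L=K^\chi,\qquad\gamma=K^{1/q-1},\qquad\omega=\sqrt c+K^{r-1}.$$

Since $k\le N$, condition (8) gives $K^{\beta-1}\ge1/c$. Taking $c$ small therefore makes $K$ large and $\omega$ small. By (3) and (8),

$$\gamma^2N\le csL,\qquad (sL/\gamma)^r=k^{r-1}sL. \tag{10}$$

We shall track the quantity

$$u_\mu(z)=\frac1{sL\mu^r}\sum_{i\notin S}\psi_\mu(z_i).$$

First let $\lambda=0$. The iteration is then invariant under a common rescaling of $x$, the iterates and $\mu$. In Steps 1–3 we may thus take $\mu=1$ and drop it from the notation.

*Step 1: $u$ controls the error.* Let $h=z-x\in\ker A$, $u=u(z)$ and $\mathcal E=sLu$. By (8), $\|h\|_q\le k^{1/q-1}\|h\|_1$. Hence $\|h_I\|_1\le(|I|/k)^{1-1/q}\|h\|_1$ for every set $I$.

Take for $I$ the indices of the $\ell=\lfloor4^{-1/(1-1/q)}k\rfloor$ largest entries of $|h|$ outside $S$. Each of $S$ and $I$ carries at most a quarter of $\|h\|_1$.

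By Lemma 1(a), the remaining entries of modulus at most 1 have $\ell_1$ norm at most $\sqrt{2N\mathcal E}$. Those of modulus above 1 satisfy $\sum|h_i|^r\le2\mathcal E$ and $|h_i|^r\le2\mathcal E/\ell$, so their $\ell_1$ norm is at most $(2\mathcal E)^{1/r}\ell^{1-1/r}$. With (10) we obtain

$$\|h_S\|_1\le\gamma\|h\|_1\le CsL\big(\sqrt{cu}+u^{1/r}\big). \tag{11}$$

Using $\|h_S\|_r^r\le s^{1-r}\|h_S\|_1^r$, (10), and $k,L\ge K$, we also get

$$\|h_S\|_r^r+\|h\|_1^r+1\le C\omega\,sL(1+u). \tag{12}$$

*Step 2: within a stage.* Let $z^\circ$ be the starting point of a stage, $z$ any of its iterates, and $\Phi$ its objective. The safeguard implies

$$\Phi(z)\le\Phi(z^\circ)+1. \tag{13}$$

The added 1, here and in (15), is slack for Step 5. By Lemma 1(b) and (12), every feasible $z$ satisfies

$$|\Phi(z)-\Phi(x)-sL\,u(z)|\le\tfrac2r\|h_S\|_r^r+\tfrac1r\|h\|_1^r\le C\omega\,sL(1+u(z)).$$

For small $\omega$, it follows that

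$$u(z)\le2u(z^\circ)+C\omega. \tag{14}$$

*Step 3: the end of a stage.* Let $z\mapsto z'$ be the last step, so that $\|z'-z\|_2\le1/100$, and put $h=z-x$. Differentiating (4) along $h\in\ker A$ gives $2\sum_iw(z_i)z_i'h_i=\langle\xi,h\rangle$. Since $\|z\|_1\ge\|h_{S^c}\|_1\ge\|h\|_1/2$, we have $\langle\xi,h\rangle\le2\|h\|_1^r$. Therefore

$$\sum_iw(z_i)z'_ih_i\le\|h\|_1^r+1. \tag{15}$$

Let $\Lambda=\sum_{i\notin S}w(z_i)z_i^2$. We have $w\le1$, $w(z_i)|z_i'|\le2$, and $h_i=z_i$ outside $S$. Thus (15) and the Cauchy–Schwarz inequality give

$$\Lambda\le\|h\|_1^r+1+2\|h_S\|_1+\sqrt\Lambda.$$

If $u(z)\le1$, then Lemma 1(a), (11) and (12) turn this into

$$u(z)\le C_1\big(u(z)^{1/r}+\omega\big).$$

Fix $u_0\in(0,1]$ with $C_1u_0^{1/r-1}\le1/2$. Then $u(z)\le u_0$ forces $u(z)\le2C_1\omega$.

Lemma 1(a),(d) give $\psi(z_i')\le\frac8r[\psi(z_i)+(z_i'-z_i)^2]$. By Lemma 1(c), passing to the next smoothing level multiplies $u$ by at most 32. So there is $C_2\ge1$ such that, whenever $u(z)\le u_0$, the next stage starts with $u\le C_2\omega$.

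*Step 4: induction.* The first stage starts with $u\le\|x^0-x\|_2^2/(sL)\le\omega$. If a stage starts with $u\le C_2\omega$, then (14) keeps $u\le C\omega$ throughout it. For small $c$ this is at most $u_0$, so Step 3 applies. Hence $u_{\mu_n}(x^n)\le C\omega$ for all $n$.

Now $\|h\|_q\le s^{1/q-1}\gamma\|h\|_1$ and (11) prove (9) for small $c$. Every stage ends, so $\mu_n\to0$ and $x^n\to x$.

*Step 5: small $\lambda>0$.* Only finitely many stages have $\mu\ge\mu_{\min}$. Put $\bar E=E_\mu+\frac2rN\mu^r$. This function decreases when $\mu$ is reduced, and $\bar E(z)\ge\frac2r\|z\|_1^r$. The safeguard therefore allows $\bar E$ at most to double during a stage.

Since $F(x^0)=0$, the iterates of these stages are bounded uniformly in $\lambda$ and satisfy $Ax^n-y=O(\sqrt\lambda)$. As $y\ne0$, their norms are bounded below for small $\lambda$, so the vectors $\xi^n$ are bounded. The normal equations of (4) then give $A^T(Ax^n-y)=O(\lambda)$. Because $y$ lies in the range of $A$, we get $Ax^n-y=O(\lambda)$ and $F(x^n)=O(\lambda)$.

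Project the iterates orthogonally onto $\{Az=y\}$. They move by $O(\lambda)$, and step lengths do not increase. The identity used in Step 3 holds for every kernel vector also when $\lambda>0$. By uniform continuity, the projected iterates satisfy (13) and (15) for small $\lambda$. Steps 1–4 apply to them and give (9) with an extra factor $1/2$ if $c$ is small. This absorbs the $O(\lambda)$ displacement. ∎

**Remarks.** The assumption on $x^0$ holds whenever $\|x\|_2\le\sqrt s$. For a general signal, rescaling shows that it is enough to start from $\mu_0\ge\|x\|_2/\sqrt s$. No closeness of $x^0$ to $x$ is then required.

### 3.2. RIP

Let $\delta_k(A)$ be the least $\delta$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $k$-sparse $z$.

**Corollary 1.** *There is $C=C(r)$ such that, if $\delta_k(A)\le1/2$ and*

$$Cs(N/s)^{\frac{2-2r}{4-3r}}\le k\le N,$$

*then (8) holds with $q=2$ and level $k/8$. Hence Theorem 1 applies.*

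*Proof.* Split a nonzero $h\in\ker A$ into blocks $I_0,I_1,\dots$ of size $k$, in order of decreasing modulus. Then

$$\|h_{I_0}\|_2\le\sqrt3\sum_{j\ge1}\|h_{I_j}\|_2,\qquad\sum_{j\ge1}\|h_{I_j}\|_2\le\|h\|_1/\sqrt k.$$

Thus $\|h\|_2<\sqrt{8/k}\,\|h\|_1$, so $\rho_{2,k/8}(A)>0$. Finally, $\beta=(4-3r)/(2-2r)$ at $q=2$. ∎

## 4. A MATCHING COUNTEREXAMPLE

**Theorem 2.** *Let $0<r<1$, $1<q<\infty$ and $0<\delta<1$. There is $C'=C'(q,r,\delta)$ such that the following holds for all integers $1\le s\le k$ and*

$$N\ge C's\,(k/s)^\beta.$$

*There are a matrix $A$ with $N$ columns and $\rho_{q,k}(A)>0$, a set $S$ of size $s$, an index $i_*\notin S$, and numbers $X,\lambda_0>0$ with this property. Let $x=\mathbf 1_S$ if $\alpha=0$, and $x=\mathbf 1_S+Xe_{i_*}$ if $0<\alpha\le1$. Let $y=Ax$ and $0\le\lambda\le\lambda_0$. Then $\|x^0-x\|_2\le\sqrt s$, but, with or without the safeguard,*

$$|x_i^n|\le1/10\qquad\text{for all }i\in S\text{ and all }n\ge0. \tag{16}$$

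*For $q=2$, the matrix can instead be chosen with $\delta_k(A)\le\delta$ and at most $C'k\log N$ rows.*

We first treat the signal $e_1$. By (7), its first coordinate is updated to $V/w_1$. That coordinate therefore stays below the smoothing level as long as $V$ is a small multiple of $\mu^{r-1}$. We provide a chain of false solutions $p^0,\dots,p^J$, one for each range of $\mu$, that keeps $V$ this small.

### 4.1. Construction

The false solutions will share a block of coordinates. The next lemma ensures that no nontrivial combination of them has many entries near zero on that block.

**Lemma 2.** *For positive integers $M,d$, put $D=2+\lceil d\log_2(129dM)\rceil$. There are $g_1,\dots,g_M\in[1,2]^d$ such that, for all $\tau\ne0$ and $\mu>0$,*

$$\sum_{i=1}^M\max\{|\langle g_i,\tau\rangle|,\mu\}^{r-1}\le D\mu^{r-1}+\frac{32M}r\|\tau\|_\infty^{r-1}.$$

*Proof.* Draw the $g_i$ independently and uniformly. Consider the at most $(129dM)^d$ points $\tau'\in(64dM)^{-1}\mathbb Z^d$ with $\|\tau'\|_\infty=1$. For each of them, $\langle g_i,\tau'\rangle$ has density at most 1. So the probability that at least $p$ of the numbers $|\langle g_i,\tau'\rangle|$ are at most $p/(16M)$ is bounded by

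$$\binom Mp\Big(\frac p{8M}\Big)^p\le2^{-p}.$$

A union bound gives a choice for which this happens for no $\tau'$ and no $p\ge D$.

Rounding any $\tau$ with $\|\tau\|_\infty=1$ to the grid changes each inner product by at most $1/(32M)$. Hence, for every $\tau$ and every $p\ge D$, the $p$-th smallest $|\langle g_i,\tau\rangle|$ is at least $p\|\tau\|_\infty/(32M)$. Now use $\sum_{p\le M}p^{r-1}\le M^r/r$. ∎

Choose a large constant $R=R(q,r)$. Then take $M=\lceil C_0k/s\rceil$, with $C_0$ large in terms of $R,q,r,\delta$. For $j\in\mathbb Z$, define $\theta_j>0$ by

$$M\theta_j^r=R^{-1-2/r}R^{j(1-r)}. \tag{17}$$

Then $\theta_{j+1}/\theta_j=R^{(1-r)/r}\ge2$. Let $J\ge1$ be the first index with $\theta_J\ge M^{-1/q}$. It satisfies

$$\theta_J\le CM^{-1/q},\qquad M^\chi\le R^J\le CM^\chi.$$

Put $\mu_*=R^{-J-2}$. For $0\le l<J$, let

$$N_l=\big\lceil2^{l-J}R^{J+2}M^{2-2/q}\big\rceil,\qquad a_l=(N_lR^{l+2})^{-1/2}.$$

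For large $R$, these numbers satisfy

$$N_l\ge M,\qquad N_la_l\ge(R/2)^{(J-l)/2}M^{1-1/q},\qquad N_la_l^r\ge\mu_*^{r-1}(R^{r/2}/2)^{J-l}. \tag{18}$$

The first bound uses $N_l\ge(R/2)^J$ and $\chi>1$. The third follows from the second and $N_l\ge2^{l-J}/\mu_*$.

Take as coordinates the index 1, a block $T$ of size $M$, and blocks $U_l$ of size $N_l$ for $0\le l<J$. Their total number $N'$ is at most $CM^\beta$.

Apply Lemma 2 with $d=J+1$, writing $g_i=(g_{i0},\dots,g_{iJ})$ for $i\in T$. For $0\le l\le J$, define $p^l\in\mathbb R^{N'}$ by

$$p^l_i=\theta_lg_{il}\quad(i\in T),\qquad p_i^l=a_l\quad(i\in U_l,\text{ if }l<J),$$

with all other entries zero. Let $h^l=p^l-e_1$, and introduce the functionals

$$f_l(z)=\frac{\sum_{i\in U_l}z_i}{N_la_l}\quad(l<J),\qquad f(z)=\frac{\sum_{i\in T}z_i}{\sum_{i\in T}p^J_i},\qquad f_J=f-\sum_{l<J}f(h^l)f_l.$$

Then $f_l(h^j)=1$ if $l=j$ and $0$ otherwise. Set

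$$\Pi z=\sum_{l=0}^Jf_l(z)h^l,\qquad A_0=I-\Pi.$$

It follows that $A_0p^l=A_0e_1$ for every $l$.

The first column of $\Pi$ is zero. Its columns on $T$ equal $h^J/\sum_Tp^J_i$, and those on $U_l$ equal $(h^l-f(h^l)h^J)/(N_la_l)$, where $0\le f(h^l)\le1$. On $\{1\}\cup T$, every $h^l$ has $\ell_q$ norm at most $C$. Also $\sum_Tp_i^J\ge M^{1-1/q}$. Together with (18), this gives

$$\max_i\|\Pi e_i\|_q\le CM^{1/q-1}. \tag{19}$$

### 4.2. An Invariant Region

In this subsection the matrix is $A_0$ and the data are $A_0e_1$. Write $\bar\mu=\max\{\mu,\mu_*\}$. Call a vector *block-constant* if it is constant on each $U_l$. Call a pair $(z,\mu)$ *trapped* if $0<\mu\le1$, $z$ is block-constant, and

$$|z_1|\le\bar\mu/10,\qquad E_\mu(z)\le\bar\mu^{r-1}/100. \tag{20}$$

**Lemma 3.** *There are $\lambda_0,\xi_0>0$ with the following property. Let $0\le\lambda\le\lambda_0$, let $(z,\mu)$ be trapped, and let $\xi$ be block-constant with $\|\xi\|_\infty\le\xi_0$. Let $z'$ minimize $Q_{z,\mu}-\langle\xi,\cdot\rangle$. Then $(z',\mu)$ is trapped. If also $\|z'-z\|_\infty<\mu/100$, then $(z',\mu')$ is trapped for every $\mu'\in[\mu/\sqrt{10},\mu]$.*

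*Proof.* We use $Q,w_i,\tilde z,V$ as in (6)–(7), and put $\kappa=r/10^4$. The minimization defining $z'$ has a unique solution and is invariant under permutations within each $U_l$. Hence $z'$ is block-constant.

*Step 1: choice of $\xi_0$ and $\lambda_0$.* For every trapped pair, $\psi_1(z_i)\le\mu_*^{r-1}$. So the weights have a common lower bound $w_*>0$, independent of $\lambda$.

By (7), the vector $d=z'-\tilde z$ obeys $\|d\|_Q^2\le\langle\xi,d\rangle$. Thus $\|d\|_Q^2\le\|\xi\|_2^2/w_*$. Choose $\xi_0$ so that

$$\|d\|_Q^2\le\min\{\kappa,\ w_*(\mu_*/200)^2\}. \tag{21}$$

In particular, $\|d\|_2\le\mu_*/200$.

Next write

$$z=e_1+\sum_{l=0}^Jt_lh^l+\varrho,\qquad t_l=f_l(z-e_1),\qquad\varrho=A_0(z-e_1).$$

Since $\|\varrho\|_2^2\le2\lambda\mu_*^{r-1}$, we can choose $\lambda_0\le1/8$ so that $\|\varrho\|_\infty\le\min\{\mu_*,\theta_J\}/100$. With $\tau=(\theta_lt_l)_{l=0}^J$, we have

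$$\sum_lt_l\ge0.8,\qquad z_i=\langle g_i,\tau\rangle+\varrho_i\quad(i\in T),\qquad z_i=t_la_l\quad(i\in U_l). \tag{22}$$

*Step 2: the early coefficients are small.* For $l<J$, Lemma 1(a),(c) and (20) give

$$\min\big\{\bar\mu^{r-2}R^{-l-2}t_l^2,\ N_la_l^r|t_l|^r\big\}\le\bar\mu^{r-1}.$$

By (18),

$$|t_l|\le\max\big\{(R^{l+2}\bar\mu)^{1/2},\ (2^{1/r}R^{-1/2})^{J-l}\big\}.$$

Summing the two geometric series, we get for large $R$

$$\sum_{l<J,\ R^{l+3}\bar\mu\le1}|t_l|\le0.1. \tag{23}$$

*Step 3: a bound on $V$.* We claim that

$$V\le\kappa\bar\mu^{r-1}\quad\text{if }\mu\le\mu_*\text{ or }\|z'-z\|_\infty<\mu/100. \tag{24}$$

Suppose first that $\mu\le\mu_*$. Then (23) covers all $l<J$, so $t_J\ge0.7$. By (22), $z_i\ge(0.7-0.2-0.01)\theta_J\ge\theta_J/3$ on $T$. Therefore

$$V\le Q(p^J)\le36M\theta_J^r\le\kappa\mu_*^{r-1},$$

by (17) and the choice of $R$.

Suppose next that $\mu>\mu_*$ and $\|z'-z\|_\infty<\mu/100$. Let $j=\min\{J,\lfloor\log_R(1/\mu)\rfloor\}$. The sum (23) includes every $l\le j-3$. Hence

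$$0.7\le\sum_{l\ge j-2}|t_l|\le2\|\tau\|_\infty/\theta_{j-2},$$

and so $\|\tau\|_\infty\ge\theta_{j-2}/3$.

By (21), $\|\tilde z-z\|_\infty\le\mu/50$. For $i\in T$, this and (22) imply

$$w_i|\tilde z_i|\le2(z_i^2+\mu^2)^{(r-1)/2}\le4\max\{|\langle g_i,\tau\rangle|,\mu\}^{r-1}.$$

Apply (7) with $p=p^j$. By Lemma 2, the block $T$ contributes at most

$$8\theta_j\Big(D\mu^{r-1}+\frac{96M}r\theta_{j-2}^{r-1}\Big)\le\Big(8D\theta_J+\frac{768}{rR}\Big)\mu^{r-1}.$$

Here we used $M\theta_j\theta_{j-2}^{r-1}\le R^{-1}R^{j(1-r)}\le\mu^{r-1}/R$, which follows from (17).

If $j<J$, then $N_ja_j^2=R^{-j-2}\le\mu/R$. By the Cauchy–Schwarz inequality, $U_j$ then contributes at most $(V\mu^{r-1}/R)^{1/2}$. If $j=J$, this term is absent. In both cases,

$$V\le\Big(16D\theta_J+\frac{1536}{rR}+\frac1R\Big)\mu^{r-1}.$$

Since $q<\infty$, we have $D\theta_J=O(M^{-1/q}\log^2M)\to0$. Taking $R$ and then $C_0$ large proves (24).

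*Step 4: the first coordinate.* By (6), $V\le Q(z)\le\bar\mu^{r-1}/100$. By (20), $w_1\ge\bar\mu^{r-2}/2$. Identity (7) with $p=e_1$ now gives $0\le\tilde z_1=V/w_1\le\bar\mu/50$. Hence $|z_1'|\le\bar\mu/40$. This proves the first condition in (20) for all $\mu'\in[\mu/\sqrt{10},\mu]$.

*Step 5: the energy.* There are three cases.

If $\|z'-z\|_\infty<\mu/100$, then (21) and (24) give $Q(z')\le2\kappa\bar\mu^{r-1}$. By Lemma 1(a),(c),(d),

$$E_{\mu'}(z')\le\frac{40}rQ(z')\le\frac{\bar\mu^{r-1}}{100}\le\frac{\max\{\mu',\mu_*\}^{r-1}}{100}.$$

If $\|z'-z\|_\infty\ge\mu/100$ and $\mu>\mu_*$, then $\|z-\tilde z\|_2\ge\mu_*/200$. By (7) and (21), $Q(z')\le Q(z)$. So $E_\mu(z')\le E_\mu(z)$ by (6).

If $\|z'-z\|_\infty\ge\mu/100$ and $\mu\le\mu_*$, then (6), (21) and (24) give

$$E_\mu(z')\le(1-r/2)E_\mu(z)+2\kappa\bar\mu^{r-1}\le\bar\mu^{r-1}/100.$$

The second condition in (20) holds in each case. ∎

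### 4.3. Proof of Theorem 2

*The matrix.* For large $C'$ we have $N\ge sN'+1$. Decompose

$$\mathbb R^N=(\mathbb R^{N'}\otimes\mathbb R^s)\oplus\mathbb R\oplus\mathbb R^{N-sN'-1}.$$

Let $S$ be the support of $e_1\otimes\mathbf 1$, and let $i_*$ be the middle coordinate. Let $A_1$ equal $I-\Pi\otimes s^{-1}\mathbf 1\mathbf 1^T$ on the first summand and the identity on the others. By (19) and the choice of $C_0$,

$$\|A_1v-v\|_q\le C(sM)^{1/q-1}\|v\|_1\le\tfrac\delta8k^{1/q-1}\|v\|_1. \tag{25}$$

Let $\mathcal V$ be the space of vectors $(z\otimes\mathbf 1,t,0)$ with $z$ block-constant, and let $P$ be the orthogonal projection onto it. Then $A_1$ preserves $\mathcal V$ and is the identity on $\mathcal V^\perp$. Choose $A$ so that

$$\|Av\|_2^2=\|A_1Pv\|_2^2+\|B(I-P)v\|_2^2. \tag{26}$$

With $B=I$ we have $\|Av\|_2=\|A_1v\|_2$, and (25) gives $\rho_{q,k}(A)>0$.

For the RIP version, take a normalized Gaussian $B$. By the standard net argument [12], $O_\delta(k+\log H)$ rows suffice to preserve squared norms within a factor $1\pm\delta/4$ on any $H$ given subspaces of dimension at most $k$. Apply this to the images under $I-P$ of the $\binom Nk$ coordinate subspaces. Then (25) and (26) give $\delta_k(A)\le\delta$. Since $\dim\mathcal V=M+J+2$, the matrix $A$ needs only $O(k\log N)$ rows.

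*Reduction to $A_0$.* By (26), $x^0\in\mathcal V$. If an iterate lies in $\mathcal V$, its weight matrix preserves $\mathcal V$ and $\mathcal V^\perp$. Sign vectors of elements of $\mathcal V$ also lie in $\mathcal V$. By induction, all inner and outer iterates lie in $\mathcal V$.

Write $x^n=(z^n\otimes\mathbf 1,t^n,0)$. The minimization (4) separates, and $z^n\mapsto z^{n+1}$ is the step in Lemma 3, with $\|\xi\|_\infty\le\alpha\|x^n\|_1^{r-1}$.

If $\alpha=0$, then $\xi=0$. If $\alpha>0$, choose $X\ge4$ with $(X/2)^{r-1}\le\xi_0$. We have $t^0=X$. If $t^n\ge X/2$, then

$$t^{n+1}=\frac{X+\lambda\xi^n_{i_*}}{1+2\lambda w_{\mu_n}(t^n)}\ge\frac{X-1/8}{5/4}\ge\frac X2.$$

Thus $\|\xi^n\|_\infty\le\xi_0$ for all $n$.

*Initialization.* The vector $z^0$ is the minimum-norm solution of $A_0z=A_0e_1$. Therefore

$$z_1^0=\|z^0\|_2^2\le\|p^0\|_2^2\le4M\theta_0^2+R^{-2}\le1/100.$$

By Lemma 1(a), the pair $(z^0,1)$ is trapped. Also $\|x^0-x\|_2^2=s\|z^0-e_1\|_2^2\le s$.

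Rule (5) reduces $\mu$ only after a step with $\|z^{n+1}-z^n\|_\infty<\mu_n/100$. Hence Lemma 3 keeps every pair $(z^n,\mu_n)$ trapped. A safeguard restart returns to a trapped pair and continues with $\xi=0$, so it preserves this conclusion. This proves (16). ∎

**Remarks.** For $\alpha<1$, take $k$ at least as large as (2) with $s+1$ in place of $s$. Then $x$ is the unique global solution of (1), by [1], yet the algorithm never approaches it. For $\alpha=0$, the failure already occurs for a 1-sparse signal, at every fixed RIP order and every positive isometry constant.

Slower continuation does not help. Lemma 3 allows any stricter test for ending a stage, and any smaller reduction of $\mu$.

## 5. CONCLUSION

For noiseless sparse signals, small regularization and adequate initial smoothing, the CMSV level needed by nonconvex IRLS has order $s(N/s)^{1/\beta}$ when $1<q<\infty$. The corresponding RIP order is $s(N/s)^{(2-2r)/(4-3r)}$. The same holds for the safeguarded weighted $\ell_r-\ell_1$ algorithm, and no choice of the weight removes the dependence on $N$.

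We have not shown that the safeguard can be dropped from Theorem 1 when $\alpha>0$, and we give no bound on the number of steps in a stage. The counterexample excludes $q=\infty$. It also uses specially built matrices, so Gaussian matrices may admit a better guarantee than the one that follows from the RIP.
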